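# ON OPTIMAL MATCHING UNDER THE CURVATURE CONDITION $CD(1,\infty)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the empirical measure of $n$ independent points drawn from the probability measure $\mu$ of a smooth complete weighted Riemannian manifold of dimension $d\geqslant2$ satisfying $CD(1,\infty)$, the curvature condition of Gaussian space. For every $p\geqslant1$, we determine the worst possible order of $\mathbb E(\mathrm W_p^p(\mu_n,\mu))$ in this class, up to a factor $n^{o(1)}$. The exponent is the Gaussian one if and only if $p\leqslant 2d/(1+\sqrt d)$. For $p=d=2$, where the Gaussian rate is $(\log n)^2/n$, the worst rate is $n^{-6/7+o(1)}$. For given $p$ and $d$, the exponent is attained by a single negatively curved manifold. The upper bound combines heat flow with needle decomposition.

*Key words and phrases:* optimal matching, Bakry–Émery curvature, heat kernel, localization, Grushin half-space.

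## §1. Introduction

Let $X_1,\dots,X_n$ be independent points with law $\mu$ in a metric space $(M,\rho)$, and let $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. For $p\geqslant1$, the random matching problem asks for the order in $n$ of
$$\mathbb E\big(\mathrm W_p^p(\mu_n,\mu)\big),\tag{1}$$
where $\mathrm W_p$ is the Kantorovich distance. Within a factor $2^p$, this is also the mean cost per point of the best matching between two independent samples.

For the uniform law on $[0,1]^d$, the order of (1) is $n^{-p/d}$ if $d\geqslant3$, and $(\log n/n)^{p/2}$ if $d=2$ by the Ajtai–Komlós–Tusnády theorem [1]. Following the PDE approach of L. Ambrosio, F. Stra and D. Trevisan [3], M. Ledoux [17] studied the standard Gaussian law on $\mathbb R^d$. He found the same orders for $1\leqslant p<2$, and the upper bound $(\log n)^2/n$ for $p=d=2$. M. Talagrand [22] proved that the latter is sharp. The range $p<d$ was completed in [18], and all remaining cases in [11]. In summary, for Gaussian samples in dimension $d\geqslant 2$,
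$$\mathbb E\big(\mathrm W_p^p(\mu_n,\mu)\big)=n^{-\min(p/d,\,1)+o(1)}.\tag{2}$$

The general framework of [17] is that of weighted manifolds. Here this means a smooth complete connected Riemannian manifold $(M,\mathfrak g)$ of dimension $d\geqslant2$, without boundary, together with a probability measure $d\mu=e^{-V}dx$, where $V$ is smooth. The condition $CD(K,\infty)$ reads
$$\mathrm{Ric}+\nabla^2V\geqslant K\mathfrak g,\tag{3}$$
and Gaussian space is the model case for $K=1$. The bounds of [17] require in addition either a uniform heat kernel estimate or the explicit Mehler kernel. It is natural to ask how much of them follows from curvature alone.

For the Euclidean metric, Caffarelli's contraction theorem [10] transfers the Gaussian upper bounds to every $CD(1,\infty)$ measure. On manifolds there need not be any such contraction, or even a Lipschitz map (S. Aryan [5], W. Dudarov and D. Mikulincer [13]). J. Junné [15] obtains matching rates on unbounded spaces under a measure contraction property. These depend on a finite synthetic dimension, which (3) does not provide.

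In this work we find the exact exponent under $CD(1,\infty)$. Set $p_d=2d/(1+\sqrt d)$ and
$$\theta(p,d)=\begin{cases}\dfrac pd&\text{if } 1\leqslant p\leqslant p_d,\\[2mm] \dfrac{2(p+1)}{p+d+1+\sqrt{d^2+(p+1)(p-d)}}&\text{if } p>p_d.\end{cases}\tag{4}$$

**Theorem 1.** *Let $d\geqslant2$ and $p\geqslant1$.*

*(i) For every $\varepsilon>0$ there is $C=C(d,p,\varepsilon)$ such that, on every $d$-dimensional weighted manifold satisfying $CD(1,\infty)$ and for every $n\geqslant1$,*
$$\mathbb E\big(\mathrm W_p^p(\mu_n,\mu)\big)\leqslant C\,n^{-\theta(p,d)+\varepsilon}.$$

*(ii) There are a complete metric of negative sectional curvature on $\mathbb R^d$, a probability measure $\mu$ for which $CD(1,\infty)$ holds, and constants $c,C>0$, such that for every $n\geqslant1$,*
$$\mathbb E\big(\mathrm W_p^p(\mu_n,\mu)\big)\geqslant c\,n^{-\theta(p,d)}e^{-C\sqrt{\log n}}.$$

For $p>p_d$, the exponent (4) is strictly smaller than the one in (2). In particular
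$$\theta(d,d)=\frac{2d+2}{3d+1},\qquad\theta(2,2)=\frac67.$$
The upper bound of [17, Theorem 1] therefore fails by a power of $n$ on $CD(1,\infty)$ surfaces. The exponent $p/2$ of [17, Theorem 5] holds on all these surfaces exactly when $p\leqslant4(\sqrt2-1)=1.65\ldots$ Moreover, $CD(1,\infty)$ implies the Poincaré and dispersion hypotheses of [17, Theorem 4] (see (16) below), so the heat kernel hypothesis of that theorem cannot be removed when $d=2$. Theorem 1 concerns exponents only, and we do not determine the lower order corrections.

The upper bound comes from an estimate on the measure of small balls. For $0<\theta<1$, put
$$\beta=\beta(\theta)=\frac{(d-1)\theta^2}{4(1-\theta)},\qquad\zeta(\theta)=d\theta+(\beta-1)_+.\tag{5}$$
The function $\zeta$ is continuous and increasing, $\beta>1$ exactly when $\theta>2/(1+\sqrt d)$, and (4) is the solution of $\zeta(\theta)=p$.

**Theorem 2.** *Let $d\geqslant2$, $0<\theta<1$ and $\varepsilon>0$. There is $C=C(d,\theta,\varepsilon)$ such that, on every $d$-dimensional weighted manifold satisfying $CD(1,\infty)$,*
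$$\int_M\mu\big(B(x,r)\big)^{-\theta}d\mu(x)\leqslant C\,r^{-\zeta(\theta)-\varepsilon},\qquad0<r\leqslant1.\tag{6}$$
*The number $\zeta(\theta)$ cannot be replaced by a smaller one.*

This may be viewed as a Riemannian form, at a positive scale, of the concentration of information for log-concave measures [9].

The following computation explains (5), and is not used in the proofs. Along a needle (a geodesic of a transport foliation), write $e^{-\varphi}$ for the density of $\mu$ and $e^w$ for that of the volume, so that $V=\varphi+w$. The Riccati equation gives $w'^2\leqslant(d-1)\varphi''$. If $\chi$ is the distance to the end of the needle, then
$$\theta|w'|\leqslant(1-\theta)\chi\varphi''+\beta/\chi.$$
Over $r\leqslant\chi\leqslant1$, the increment of $\theta V-\varphi$ is thus at most $\beta\log\frac1r$, up to boundary terms. One $\log\frac1r$ is regained because the last part of the needle has length $r$.

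The difficulty is that $M$ may be collapsed and $\mu$ need not be doubling, so that $V$ does not determine the measure of balls. We replace $V$ by the entropy of the heat kernel, averaged over many time scales.

Section 2 collects the semigroup and transportation tools. Section 3 constructs the example and proves the lower bounds. Section 4 establishes the main inequality between two scales, and Section 5 iterates it to prove (6). The last section applies (6) to matching.

## §2. Semigroup and transportation bounds

In Sections 2, 4 and 5 we assume $CD(K,\infty)$ for some $K>0$. This ensures that $\mu$ has all moments. The constants do not depend on $K$, so the metric may be rescaled. Integrals without a specified measure are taken with respect to $\mu$, and densities are identified with the corresponding measures.

Let $P_t$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$, with symmetric kernel $p_t(x,y)$ relative to $\mu$. For $f\geqslant0$, write
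$$\mathrm H(f)=\int f\log f,\qquad\mathrm J(f)=\int\frac{|\nabla f|^2}f,\qquad U_t(x)=\mathrm H\big(p_t(x,\cdot)\big).$$
The functionals $\mathrm H$ and $\mathrm J$ are convex, and $\mathrm J(P_tf)=-\frac d{dt}\mathrm H(P_tf)$ is non-increasing in $t$. We use the following classical facts.

The heat semigroup on $1$-forms commutes with the differential and is dominated by $P_t$ [6]. Hence, for a unit vector $v\in T_xM$, its kernel provides vectors $\eta(y)\in T_yM$ with $|\eta|\leqslant1$ and
$$v\cdot\nabla P_t\varphi(x)=\int\eta(y)\cdot\nabla\varphi(y)\,p_t(x,y)\,d\mu(y),\qquad\varphi\in W^{1,2}(\mu).\tag{7}$$

The reverse logarithmic Sobolev inequality [7, §5.5] states that
$$t\,\frac{|\nabla P_tf|^2}{P_tf}\leqslant P_t(f\log f)-P_tf\log P_tf.\tag{8}$$

For probability measures $\nu$ and $g\mu$ with second moments, the evolution variational inequality [2] gives
$$\mathrm W_2^2(P_t\nu,g)\leqslant\mathrm W_2^2(\nu,g)+2t\big(\mathrm H(g)-\mathrm H(P_t\nu)\big).\tag{9}$$

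Wang's Harnack inequality [24] reads $(P_tf(y))^a\leqslant P_t(f^a)(y')\,e^{a\rho(y,y')^2/(4(a-1)t)}$ for $a>1$. Integrating in $y'\in B(y,\sqrt t)$ and using duality, we get
$$\int p_t(\cdot,y)^q\leqslant C_q\,\mu\big(B(y,\sqrt t)\big)^{1-q},\qquad q>1.\tag{10}$$

Finally, the heat flow has velocity $-\nabla\log P_s\nu$, so that (cf. [19])
$$\mathrm W_p(\nu,P_t\nu)\leqslant\int_0^t\Big(\int\frac{|\nabla P_s\nu|^p}{(P_s\nu)^{p-1}}\Big)^{1/p}ds.\tag{11}$$
When $K=1$, the contraction $\mathrm W_p(P_1\nu,\mu)\leqslant e^{-1}\mathrm W_p(\nu,\mu)$ [24] also gives
$$\mathrm W_p(\nu,\mu)\leqslant2\,\mathrm W_p(\nu,P_1\nu).\tag{12}$$

The dimension enters through the next lemma. The idea of bounding the logarithmic gradient of the heat kernel direction by direction, through a reverse inequality, is known; see for example [8, 14].

**Lemma 3.** *Let $\pi_y$ be orthogonal projections of rank $j$ in $T_yM$, and let $0<\lambda<1$. For $s>0$,*
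$$\int\exp\big(\lambda s|\pi_y\nabla_y\log p_s|^2\big)\,p_s(x,y)\,d\mu(x)\leqslant(1-\lambda)^{-j/2}.\tag{13}$$
*Let $W\geqslant0$ be bounded, $0<t'<t$ and $s=t-t'$. For convex functions $\Psi_y\geqslant0$ on $T_yM$, measurable in $y$,*
$$\iint W(x)\Psi_y(\nabla_y\log p_t)\,p_t\leqslant\mathrm H(P_{t'}W)-\mathrm H(P_tW)+\Big(\int W\Big)\sup_y\log\int e^{\Psi_y(\nabla_y\log p_s)}p_s\,d\mu(x).\tag{14}$$
*In particular,*
$$\iint W(x)|\pi_y\nabla_y\log p_t|^2p_t\leqslant\frac1{\lambda s}\Big[\frac j2\log\frac1{1-\lambda}\int W+\mathrm H(P_{t'}W)-\mathrm H(P_tW)\Big].\tag{15}$$

*Proof.* Fix $y$, and consider $b=\sqrt{2s}\,\nabla_y\log p_s$ under the probability $p_s(\cdot,y)\mu$. By (8), $|\mathbb E(gb)|^2\leqslant2\,\mathbb E(g\log g)$ for every bounded probability density $g$. The Gibbs variational principle yields $\mathbb E(e^{v\cdot b})\leqslant e^{|v|^2/2}$. Taking $v$ Gaussian with covariance $\lambda\pi_y$ gives (13).

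The vector $\nabla_y\log p_t(x,y)$ is the average of $\nabla_y\log p_s(x',y)$ under $p_{t'}(x,x')p_s(x',y)\,d\mu(x')/p_t(x,y)$. By Jensen's inequality, the left-hand side of (14) increases when $(W,t)$ is replaced by $(P_{t'}W,s)$. Apply the entropy inequality under $p_s(\cdot,y)\mu$ and integrate in $y$. $\square$

Letting $\lambda\to0$ in (13) gives $\iint|\nabla_y\log p_s|^2p_s\leqslant d/(2s)$. By (11) and Minkowski's inequality,
$$\iint\rho(x,y)^2p_t(x,y)\leqslant2dt.\tag{16}$$

**Lemma 4.** *Let $B=B(o,11)$ satisfy $\mu(B)\geqslant e^{-Q}$, where $Q\geqslant1$. If $W\geqslant0$ is bounded and vanishes outside $B(o,10)$, then for $t\leqslant1/(4Q)$,*
$$\mathrm H(W)-\mathrm H(P_tW)\leqslant2\int W\log_+\big(\mu(B)W\big)+2.$$

*Proof.* Let $a=\int W>0$, $g=W/a$ and $D=\mathrm H(g)-\mathrm H(P_tg)$. The function $\varphi=-Q\,\mathrm{dist}(\cdot,B(o,10))^2$ satisfies $\int e^\varphi\leqslant2\mu(B)$. By (9), $\int\varphi P_tg\geqslant-Q\,\mathrm W_2^2(P_tg,g)\geqslant-D/2$. The entropy inequality gives $\mathrm H(P_tg)\geqslant-D/2-\log(2\mu(B))$, that is, $D\leqslant2\int g\log(2\mu(B)g)$. Multiply by $a$ and use $a\log(2/a)\leqslant1$. $\square$

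We recall B. Klartag's **localization theorem** [16, Theorems 1.4 and 1.5]. Let $f$ be bounded with $\int f=0$. There is a $1$-Lipschitz function $u$ maximizing $\int uf$. Outside a set on which $f=0$ almost everywhere, $M$ is partitioned into minimizing geodesics $I$, the needles, on which $u$ is an arclength parameter. On their union, $\mu=\int\mu_I\,d\sigma(I)$, where $\mu_I$ has a log-concave density on $I$ and $\int f\,d\mu_I=0$. On a needle, $\nabla u$ is the unit tangent vector.

**Lemma 5.** *For $x\in M$ and $R>0$,*
$$\mu\big(2R\leqslant\rho(x,\cdot)\leqslant8R\big)\geqslant\mu\big(B(x,R)\big)\,\mu\big(\rho(x,\cdot)>8R\big).$$
*If $\mu(B(x,2))\geqslant\frac12$, then $\mu(\rho(x,\cdot)>s)\leqslant Ce^{-s/C}$ for all $s>0$, with $C$ numerical.*

*Proof.* Let $B=B(x,R)$. We may assume that $\mu(B)<1$. Localize $\mathbb 1_B-\mu(B)$ and normalize the $\mu_I$ to be probabilities, so that $\mu_I(B)=\mu(B)$.

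The set $B\cap I$ lies in a parameter interval $[a,a+2R]$. The tail $T(s)=\mu_I([s,\infty))$ is log-concave, and therefore
$$T(s+2R)\leqslant(1-\mu(B))\,T(s),\qquad s\geqslant a.$$
The same holds in the opposite direction. Iteration gives the second claim.

For the first, take $s=a+5R$. The points with parameter in $[a+5R,a+7R]$, or in the symmetric interval $[a-5R,a-3R]$, lie in the annulus. The points at distance more than $8R$ from $x$ lie beyond these two intervals. Integrate in $I$. $\square$

## §3. The example

The construction starts from a weighted Grushin half-space. Such spaces were found as Ricci limits by J. Pan and G. Wei [20], and their curvature-dimension properties were studied in [12, 21]. We replace the singular boundary by a smooth end, at a scale which tends to zero as one moves along the boundary.

Let $k=d-1$, and let $\alpha>0$ satisfy $k\alpha^2>1$. For $(z,x)\in\mathbb R\times\mathbb R^k$, put $\sigma=e^{-z}$ and $a(x)=a_0e^{-|x|^4}$, where $a_0\in(0,1)$ will be small. Let $\psi(z)\in[0,1]$ be smooth, with $\psi=0$ for $z\leqslant-1$ and $\psi=1$ for $z\geqslant0$. Define
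$$\lambda=\sigma+\psi a,\qquad\mathfrak g=\lambda^2dz^2+\sigma^{-2\alpha}|dx|^2,\qquad V_0=k\alpha(\alpha+1)z+k\alpha^2\frac{\psi a}\sigma.$$
This metric is complete. Indeed, along a curve of finite length $z$ is bounded below. Hence $x$ is bounded, so $\lambda$ is bounded away from zero, and $z$ is bounded above.

We claim that, for $a_0$ small, $\mathfrak g$ has negative sectional curvature and
$$T:=\mathrm{Ric}+\nabla^2V_0\geqslant-\mathfrak g.\tag{17}$$

Use the orthonormal frame $e_0=\lambda^{-1}\partial_z$, $e_i=\sigma^\alpha\partial_{x_i}$. The slices $\{z=\mathrm{const}\}$ are flat and umbilic, with principal curvature $h=\alpha/\lambda$. By the Gauss and Codazzi equations, the tangential components of the curvature tensor are those of constant curvature $-h^2$, and the components with exactly one $e_0$ are $O(\max_i|e_ih|)$. Furthermore,
$$\begin{aligned}R(e_i,e_0,e_0,e_j)&=-(e_0h+h^2)\delta_{ij}-\lambda^{-1}e_ie_j\lambda,\\ \nabla^2V_0(e_0,e_0)&=e_0e_0V_0+\lambda^{-1}\textstyle\sum_ie_i\lambda\,e_iV_0,\\ \nabla^2V_0(e_0,e_i)&=e_ie_0V_0-h\,e_iV_0,\\ \nabla^2V_0(e_i,e_j)&=e_ie_jV_0+h\,e_0V_0\,\delta_{ij}.\end{aligned}$$

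Consider first $z\geqslant0$, where $\sigma\leqslant1$ and $\lambda=\sigma+a\leqslant2$. The first two derivatives of $a$ are $O((1+|x|^6)a)$, and $\sigma^\alpha a/\lambda\leqslant a^{\min(\alpha,1)}$. Hence $|e_i\lambda|+|e_ie_j\lambda|\leqslant\epsilon\lambda$, where $\epsilon\to0$ with $a_0$. Also,
$$e_0h=\frac{\alpha\sigma}{\lambda^3},\qquad e_0V_0=kh+\frac{k\alpha^2}\sigma,\qquad e_iV_0=\frac{k\alpha^2}\sigma\,e_i\lambda.$$
All sectional curvatures are thus at most $-h^2+O(\epsilon/\lambda)<0$. Substitution gives
$$T_{00}\geqslant\frac{k\alpha^2a}{\sigma\lambda^2}-O(\epsilon),\qquad T_{0i}=O\Big(\frac\epsilon\sigma\Big),\qquad T_{ij}=\Big(\frac{k\alpha^3}{\sigma\lambda}-\frac{\alpha\sigma}{\lambda^3}\Big)\delta_{ij}+O\Big(\frac{\epsilon\lambda}\sigma\Big).$$
Since $k\alpha^2>1$ and $\sigma\leqslant\lambda\leqslant2$, there is $c=c(d,\alpha)>0$ such that $1+T_{00}\geqslant c\lambda/\sigma$ and $(T_{ij})\geqslant\frac c{\sigma\lambda}\mathrm{Id}$ for small $\epsilon$. The product of these bounds is $c^2/\sigma^2$, which dominates $\sum_iT_{0i}^2$. This proves the claim for $z\geqslant0$.

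When $a_0=0$, the same formulas hold for every $z$ without error terms, and give negative curvature and $T\geqslant0$. This settles the region $z\leqslant-1$. On $-1\leqslant z\leqslant0$, the pair $(\mathfrak g,V_0)$ is a uniformly $C^2$-small perturbation of that case. The claim follows.

Now $(\mathbb R^d,\mathfrak g)$ is a Cartan–Hadamard manifold, so $\rho(0,\cdot)^2$ is smooth with Hessian at least $2\mathfrak g$. By (17), the potential $V=V_0+\rho(0,\cdot)^2+\mathrm{const}$ satisfies $CD(1,\infty)$. This forces finite total mass [23, Chapter 18], and we choose the constant so that $\mu$ is a probability. For $z\geqslant0$,
$$d\mu=c\,e^{-\rho(0,\cdot)^2}e^{-k\alpha^2a/\sigma}\,\lambda\,\sigma^{k\alpha^2}dz\,dx.$$

For small $r$, choose a unit cube in $\mathbb R^k$, at distance $O((\log\frac1r)^{1/4})$ from the origin, on whose unit neighbourhood $a\leqslant r$. Let $\Omega_r$ be the set where $x$ lies in this cube and $2r\leqslant\sigma\leqslant3r$. On $\Omega_r$ we have $\rho(0,\cdot)\leqslant|x|+2$.

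Since $|\nabla\sigma|\leqslant1$, a ball $B(y,r)$ with $y\in\Omega_r$ stays in $\{r\leqslant\sigma\leqslant4r\}$, and $x$ varies on it by $O(r^{1+\alpha})$. With $D=d+k\alpha+k\alpha^2$, we obtain
$$\mu(\Omega_r)\geqslant r^{1+k\alpha^2}e^{-C\sqrt{\log(1/r)}},\qquad\mu\big(B(y,r)\big)\leqslant Cr^D\quad(y\in\Omega_r).\tag{18}$$

*Proof of Theorem 1 (ii) and of the optimality in Theorem 2.* Given $\theta>2/(1+\sqrt d)$, take $\alpha=\theta/(2(1-\theta))$. Then $k\alpha^2=\beta/(1-\theta)>1$, and
$$\theta D-1-k\alpha^2=\zeta(\theta).$$
By (18), the integral in (6) is at least $r^{-\zeta(\theta)+o(1)}$.

For $p>p_d$, take $\theta=\theta(p,d)$, so that $p+1+k\alpha^2=\theta D$. Let $r=cn^{-1/D}$ with $c$ small. Each ball $B(y,r)$, $y\in\Omega_r$, contains no sample point with probability at least $\frac12$. Therefore
$$\mathbb E\big(\mathrm W_p^p(\mu_n,\mu)\big)\geqslant\int\mathbb E\Big(\min_i\rho(y,X_i)^p\Big)d\mu(y)\geqslant\tfrac12r^p\mu(\Omega_r)\geqslant c'n^{-\theta}e^{-C\sqrt{\log n}}.$$

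In the remaining ranges, take any of these manifolds and replace $\Omega_r$ by a fixed ball, on which $\mu(B(y,r))\leqslant Cr^d$. The same arguments give the lower bounds $cr^{-d\theta}$ and $cn^{-p/d}$. $\square$

## §4. Localization between two scales

The next proposition compares the heat kernel entropy under a density which is regular at scale $1$ with the same entropy under a density which is regular at scale $r$.

**Proposition 6.** *Let $0<\theta<1$ and $0<r<\kappa\leqslant\frac14$. There is an integer $N=N(d,\theta,\kappa,r)\geqslant4$ with the following property. Let $B=B(o,11)$ satisfy $\mu(B)\geqslant e^{-Q}$, where $Q\geqslant1$. For $0<t_0\leqslant1/(NQ)$, set*
$$t_l=t_0N^{-l},\qquad\overline U=\frac1{N^2}\sum_{l=1}^{N^2}U_{t_l}.$$
*Let $f_0$ and $f_1$ be Lipschitz probability densities, vanishing outside $\{1\leqslant\rho(o,\cdot)\leqslant9\}$ and $B(o,\kappa)$ respectively. Put $h_i=\mathrm H(f_i)+\log\mu(B)\geqslant0$ and $S_i=\int|\nabla f_i|$. Then, with $C=C(d,\theta)$,*
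$$\theta\int\overline U(f_1-f_0)\leqslant(1+C\kappa)h_1+\big((\beta-1)_++C\kappa\big)\log\frac1r+C\Big(\log\frac1\kappa+h_0+S_0+rS_1\Big).$$

*Proof.* Put $h=1+h_0+h_1$ and $S=S_0+S_1$. We write $\mathrm{err}$ for any quantity bounded by $\epsilon_N(h+S)$, where $\epsilon_N$ depends only on $N,d,\theta,\kappa,r$ and tends to $0$ as $N\to\infty$. All times below are at most $t_0$.

*Step 1. A random segment.* Localize $f_1-f_0$, with $u(o)=0$. By Kantorovich duality, $u(y)-u(x)=\rho(x,y)\geqslant1-\kappa$ under a $\mathrm W_1$-optimal coupling of $f_0$ and $f_1$. Thus $|u|\leqslant\kappa$ where $f_1>0$, and $-9\leqslant u\leqslant-\frac12$ almost everywhere on $\{f_0>0\}$.

Since $f_0f_1=0$, both densities are carried by the needles. Keep the needles which they charge, and restrict each to the parameter range $[-9,\kappa]$. What remains lies in $B(o,10)$. Normalize $\mu_I$ to be a probability, with log-concave density $m$. The measure $\sigma$ then has mass at most $\mu(B)$. Let $c=\int f_0\,d\mu_I=\int f_1\,d\mu_I$.

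Choose $I$ with law $c\,d\sigma$. Given $I$, choose independent parameters $s_i$ with densities $g_i=f_im/c$, for $i=0,1$. The corresponding points $x_i$ have laws $f_i$, and $\frac12\leqslant s_1-s_0\leqslant10$. We have
$$h_i=\mathbb E\log\big(c\mu(B)\big)+\mathbb E\log\frac{g_i}m(s_i).$$
Both terms are non-negative, the first because $\mathbb E(1/(c\mu(B)))\leqslant1$. The latter bound also gives $\mathbb E\log_+(c\mu(B))\leqslant h_0+1$.

Let $m_*=\sup m$ and $\Delta=\sum_i\log(m_*/m(s_i))$. Log-concavity gives $\int\sqrt{m_*m}\,ds\leqslant2$, so the entropy inequality yields $\mathbb E\Delta\leqslant3h$. It also gives
$$m\geqslant m_*e^{-\Delta}\ \text{ on }[s_0,s_1],\qquad\tfrac1{10}\leqslant m_*\leqslant4(1+\Delta).\tag{19}$$
For the last bound, integrate $m$ from its mode to a point $s_i$ at distance at least $\frac14$ from it.

Define the occupation density $F$ by $\int\varphi F=\mathbb E\int_{s_0}^{s_1}\varphi\,ds$. On a needle, $F=c\Phi/m$, where $\Phi(s)=\mathbb P(s_0<s<s_1\mid I)$. We have $\int F\leqslant10$. The function $F$ is bounded, since $f_0,f_1$ are bounded and $m\leqslant m(s)$ on one side of $s$. By (19), $\int F\log_+(\mu(B)F)\leqslant Ch$. Lemma 4 now gives
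$$\mathrm H(W)-\mathrm H(P_tW)\leqslant Ch\qquad\text{if }0\leqslant W\leqslant F\text{ or }0\leqslant W\leqslant f_0,\tag{20}$$
and also $\mathrm H(f_0)-\mathrm H(P_tf_0)\leqslant2h_0+4$.

Finally, set
$$D_i(t)=\int P_tf_i\,\log\frac{P_tf_i}{P_tF}.$$
By Jensen's inequality, $D_i$ is non-increasing and $D_i\geqslant-\log10$. Given $I$, the variable $\Phi(s_i)$ is uniform on $[0,1]$, because the support of $g_0$ precedes that of $g_1$. Hence
$$D_i(0)=\mathbb E\log\frac{g_i}\Phi(s_i)\leqslant h_i+\mathbb E\log m_*+1\leqslant h_i+\log(Ch).\tag{21}$$

*Step 2. A monotone quantity.* Let $Y_t=(u-P_tu)/t$. Its derivative along the needles is
$$Y_t'=\frac{1-\nabla u\cdot\nabla P_tu}t\geqslant0.$$
Since $|\nabla P_su|\leqslant1$, integration by parts shows that
$$\Big|\int Y_t\,g\Big|\leqslant\int|\nabla g|\tag{22}$$
for every compactly supported Lipschitz function $g$.

Let $\eta_t(x,y)$ be the field of (7) for $v=\nabla u(x)$, and let $d\Gamma_t=F(x)p_t(x,y)\,d\mu(x)d\mu(y)$. Integrating (7) along the random segment gives
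$$\int P_t\varphi\,(f_1-f_0)=\int\eta_t\cdot\nabla\varphi(y)\,d\Gamma_t.\tag{23}$$
Take $\varphi=P_au$ with $a\geqslant0$. Since $\int F=\int u(f_1-f_0)$, it follows from (22) that
$$\tfrac12\int|\eta_t-\nabla P_au(y)|^2d\Gamma_t\leqslant\int\big(1-\eta_t\cdot\nabla P_au(y)\big)d\Gamma_t\leqslant(t+a)S.\tag{24}$$

We also need
$$\int|Y_t|f_0\leqslant Ch+S_0.\tag{25}$$
Let $w=\mathbb P(Y_t(x_0)>0)$, which we may assume positive. Let $g$ be the law of $x_0$ conditioned on this event, and let $\tilde g$ be its translate by $\frac12$ along the needles. By (19), $\mathrm H(\tilde g)-\mathrm H(g)\leqslant\mathbb E\Delta/w$. By (20), $\mathrm H(g)-\mathrm H(P_tg)\leqslant Ch/w$. Then (9) gives
$$\frac12+t\int Y_t\,g=\int u\,(\tilde g-P_tg)\leqslant\mathrm W_2(P_tg,\tilde g)\leqslant\frac12+\frac{Cth}w.$$
Thus $\int(Y_t)_+f_0\leqslant Ch$, and (25) follows from (22).

*Step 3. The integral of $Y_t$.* Put $b(s)=\int\nabla u\cdot\nabla P_sF$, so that $\int Y_tF=\frac1t\int_0^tb(s)\,ds$. Apply (23) to $\varphi=\log(P_sF+\delta)$ and let $\delta\to0$. By (24) and the Cauchy–Schwarz inequality,
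$$b(s)\leqslant\int\log(P_sF)\,P_s(f_1-f_0)+\sqrt{2sS\,\mathrm J(P_sF)}.$$
The integral equals $\mathrm H(P_sf_1)-\mathrm H(P_sf_0)+D_0(s)-D_1(s)$. By Step 1, it is at most $\mathcal B-D_1(s)$, where
$$\mathcal B=h_1+2h_0+\log(Ch).$$

Divide the times $t_1,\dots,t_{N^2}$ into $N$ groups of $N$ consecutive terms. Fix a group $t_l,\dots,t_{l+N-1}$. Put $\tau_+=t_l$ and $\tau_-=t_{l+N}$, and write $\langle\cdot\rangle$ for the average over $t$ in the group. By (20) and telescoping,
$$\big\langle\mathrm H(P_{t/N}W)-\mathrm H(P_tW)\big\rangle\leqslant\frac{Ch}N\qquad(0\leqslant W\leqslant F).\tag{26}$$

We have $s\,\mathrm J(P_sF)\leqslant2(\mathrm H(P_{s/2}F)-\mathrm H(P_sF))$. This is always at most $Ch$, and it is at most $2(\mathrm H(P_{t/N}F)-\mathrm H(P_tF))$ when $2t/N\leqslant s\leqslant t$. Since $D_1$ is non-increasing,
$$\max\Big(\langle b(t)\rangle,\Big\langle\int Y_tF\Big\rangle\Big)\leqslant\mathcal B-D_1(\tau_+)+\mathrm{err}.\tag{27}$$
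On the segment, monotonicity gives $|Y_t|\leqslant Y_t+2|Y_t(x_0)|$. Together with (25), this yields
$$\Big\langle\int|Y_t|F\Big\rangle\leqslant C(h+S_0)+\mathrm{err}.\tag{28}$$

*Step 4. The size of $Y_t$ at the endpoint.* Let $Z=\kappa^{-1}+\langle|Y_t|\rangle$. We show that
$$\int f_1\log Z\leqslant D_1(\tau_-)+\log\big(C(\kappa^{-1}+h+S_0)\big)+\mathrm{err}.\tag{29}$$
By Jensen's inequality,
$$\int P_{\tau_-}f_1\,\log Z\leqslant D_1(\tau_-)+\log\int Z\,P_{\tau_-}F.$$
Since $|\nabla\log Z|\leqslant2/(N\tau_-)$, removing $P_{\tau_-}$ on the left costs at most $2S_1/N$.

On the right, use (24) at time $s\leqslant t$, with $a=0$ and $a=t$. This gives $\int|\nabla Y_t|^2P_sF\leqslant12S/t$. Hence, by (20),
$$\int|Y_t|\,(P_{\tau_-}F-F)\leqslant\int_0^{\tau_-}\Big(\frac{12S}t\,\mathrm J(P_sF)\Big)^{1/2}ds\leqslant C\sqrt{\frac{Sh}N}.$$
Now (28) proves (29).

*Step 5. The weight.* On the random segment, define
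$$\chi(s)=s_1-s+\ell,\qquad\ell=r+\frac1{Z(x_1)}\leqslant2\kappa.$$
Integration by parts gives
$$\int_{s_0}^{s_1}\chi Y_t'\,ds=\int_{s_0}^{s_1}Y_t\,ds+\ell\,Y_t(x_1)-\chi(s_0)Y_t(x_0).$$
By (22) and the definition of $Z$, $\langle\mathbb E(\ell\,Y_t(x_1))\rangle\leqslant rS_1+1$. Also $|\chi(s_0)+u(x_0)|\leqslant3\kappa$. So the last term is controlled by (22), applied to $uf_0$, and by (25). With (27), we obtain
$$\Big\langle\mathbb E\int_{s_0}^{s_1}\chi Y_t'\,ds\Big\rangle\leqslant\mathcal B-D_1(\tau_+)+\mathcal R+\mathrm{err},\qquad\mathcal R=C(\kappa h+1+S_0+rS_1).\tag{30}$$

Define $W$ by $\int\varphi W=\mathbb E\int_{s_0}^{s_1}\varphi\chi^{-1}ds$. It is the same function for all $t$ in the group, and $W\leqslant F/r$. Its mass satisfies
$$\int W=\mathbb E\log\Big(1+\frac{s_1-s_0}\ell\Big)\leqslant\log11+\min\Big(\log\frac1r,\int f_1\log Z\Big).\tag{31}$$

*Step 6. The increment of $U_t$.* This step is a commutator estimate in the spirit of [4], in which the exact constant matters. Differentiate $\int(p_t+\delta)\log(p_t+\delta)\,d\mu(y)$ in $x$, and apply (7) to $\varphi=\log(p_t(x,\cdot)+\delta)$. Integrating along the segment and letting $\delta\to0$, we get
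$$\int U_t(f_1-f_0)=\int\eta_t\cdot\nabla_y\log p_t\,d\Gamma_t=b(t)+\int\xi\cdot\nabla_y\log p_t\,d\Gamma_t,\tag{32}$$
where $\xi=\eta_t-\nabla u(y)$.

Write $\nabla u(y)=|\nabla u(y)|\,e(y)$ with $|e|=1$. Let $\pi_y$ be the projection onto $e(y)^\perp$, which has rank $d-1$. Put $\omega=1-\eta_t\cdot\nabla u(y)\in[0,2]$. Then
$$|\xi|^2\leqslant2\omega,\qquad|\xi\cdot e|\leqslant\omega,\qquad\int\omega\,p_t(x,y)\,d\mu(y)=t\,Y_t'(x).\tag{33}$$
The second bound is the inequality $|a-a'|\leqslant1-aa'$ for $a,a'\in[-1,1]$.

The component along $e$ is negligible. To see this, let $s=t-t/N$ and $G=(\sqrt s\,|\nabla_y\log p_t|-N^{1/4})_+$. By (24),
$$\int\omega\,|\nabla_y\log p_t|\,d\Gamma_t\leqslant CN^{1/4}\sqrt t\,S+C\Big(S\int G^2d\Gamma_t\Big)^{1/2}.$$
Apply (14) to $F$, with $\Psi_y(v)=\frac12(\sqrt s|v|-N^{1/4})_+^2$. By (13), the exponential moment in (14) is at most $1+2^{d/2}e^{-\sqrt N/2}$. In view of (26) and $t\leqslant1/N$, the group average of the last display is $\mathrm{err}$.

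For the transverse component, use on the segment the inequality
$$\theta\,|\xi|\,|\pi_y\nabla_y\log p_t|\leqslant(1-\theta)\,\chi\,\frac{|\xi|^2}{2t}+\frac{\theta^2t}{2(1-\theta)\chi}\,|\pi_y\nabla_y\log p_t|^2.$$
By (33), the first term contributes at most $(1-\theta)\,\mathbb E\int_{s_0}^{s_1}\chi Y_t'\,ds$. For the second, apply (15) to $W$, with $j=d-1$, $\lambda=\kappa$ and $t'=t/N$. By (26) for $rW$, and (31), its group average is at most $\beta(1+\kappa)\int W+\mathrm{err}$.

Combining these bounds with (27), (30) and (32) yields
$$\theta\Big\langle\int U_t(f_1-f_0)\Big\rangle\leqslant\mathcal B-D_1(\tau_+)+\mathcal R+\beta(1+\kappa)\int W+\mathrm{err}.$$
We have $\beta(1+\kappa)\leqslant1+(\beta-1)_++\beta\kappa$. Bound one copy of $\int W$ through (31) and (29), and the remaining multiple through $\int W\leqslant\log(11/r)$. The right-hand side is then at most
$$\mathcal B+\mathcal R+D_1(\tau_-)-D_1(\tau_+)+\big((\beta-1)_++\beta\kappa\big)\log\frac1r+\log\big(C(\kappa^{-1}+h+S_0)\big)+\mathrm{err}.$$

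Now average over the $N$ groups. The differences of $D_1$ telescope, and contribute at most $Ch/N$ by (21). Use $\log v\leqslant\kappa v+\log\frac1\kappa$ for the logarithmic terms involving $h$. Finally, choose $N$ so large that $\epsilon_N\leqslant r$. $\square$

## §5. The measure of small balls

Let $\rho_0>0$ be the infimum of the radii of balls of measure greater than $\frac12$. Under $CD(1,\infty)$, (12) and (16) give $\iint\rho(x,y)\leqslant2\sqrt{2d}$, so $\rho_0\leqslant6\sqrt d$. It is therefore enough to prove (6) after rescaling the metric so that $\rho_0=1$, which we assume in this section. Write
$$v(x,R)=\log\frac1{\mu(B(x,R))}.$$

We first construct regular densities on annuli. For $R\leqslant\frac1{10}$, Lemma 5 shows that $\{2R\leqslant\rho(x,\cdot)\leqslant8R\}$ has measure at least $\frac12\mu(B(x,R))$. Set
$$\phi=\Big(1-\frac1R\,\mathrm{dist}\big(\rho(x,\cdot),[2R,8R]\big)\Big)_+,\qquad a=3+v(x,R)-v(x,9R),\qquad q_{x,R}=\frac{\phi^a}{\int\phi^a}.$$
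The density $q_{x,R}$ vanishes outside $\{R<\rho(x,\cdot)<9R\}$, and $\int\phi^a\geqslant e^{-a}\mu(B(x,9R))$. Using Hölder's inequality for $\int\phi^{a-2}$, we get
$$q_{x,R}\leqslant2e^{v(x,R)},\qquad\Big(\int|\nabla q_{x,R}|\Big)^2\leqslant\mathrm J(q_{x,R})\leqslant\Big(\frac{ea}R\Big)^2.\tag{34}$$

**Proposition 7.** *For $\theta,\varepsilon\in(0,1)$, there are $\Lambda>1$ and $C$, depending only on $d,\theta,\varepsilon$, with the following property. Let $0<r\leqslant1$ and $Q\geqslant1$. Let $A$ be a set of positive measure on which $v(\cdot,r\Lambda^{-3})\leqslant Q$, and let $X$ have law $\mu$ conditioned on $A$. Then*
$$\theta\,\mathbb E\,v(X,r)\leqslant(1+\varepsilon)\log\frac1{\mu(A)}+\big(\zeta(\theta)+\varepsilon\big)\log\frac1r+\varepsilon Q+C.$$

*Proof.* We choose $\kappa$ small, and then $\Lambda\geqslant40/\kappa$ large. Let $N=N(d,\theta,\kappa,1/\Lambda)$ be given by Proposition 6. In this proof, $C$ depends on $d,\theta$ only, $C_\kappa$ also on $\kappa$, and $C'$ also on $\kappa$ and $\Lambda$.

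*Step 1. The scales.* Let $L\geqslant0$ be the least integer with $\Lambda^{-L}\leqslant r$. For $R_0\in[\frac1{10\Lambda},\frac1{10}]$, put $R_j=R_0\Lambda^{-j}$, $0\leqslant j\leqslant L$. Then $9R_L\leqslant r$ and $\kappa R_L/4\geqslant r\Lambda^{-3}$. Define
$$\delta_j=1+\mathbb E\big(v(X,\kappa R_j/4)-v(X,20R_j)\big).$$
At all these radii, $v(X,\cdot)$ is monotone with values in $[0,Q]$. Averaging uniformly over $\log R_0$, we find a value of $R_0$ for which
$$\sum_{j=0}^L\delta_j\leqslant2+\frac{\log(1/r)+Q\log(80/\kappa)}{\log\Lambda}.\tag{35}$$
By (34), $\mathrm J(q_{X,R_j})\leqslant120Q^2/R_j^2$. Define $\overline U$ as in Proposition 6, with $t_0=R_L^2/(120NQ^2)$.

*Step 2. The chain.* Conditionally on $X$, take independent points $Y_j$ with density $q_{X,R_j}$, and $Z_j$ with law $\mu$ conditioned on $B(X,\kappa R_j/4)$. Let $H_j\geqslant0$ be the entropy of the unconditional density of $Y_j$.

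For $j<L$, apply Proposition 6 in the metric rescaled by $1/R_j$, with $1/\Lambda$ in place of $r$. Take $o=X$ and $f_0=q_{X,R_j}$, and let $f_1$ be the conditional density of $Y_{j+1}$ given $Z_j$ alone. The latter vanishes outside $B(X,\kappa R_j)$, because $\kappa R_j/2+9R_{j+1}<\kappa R_j$. By (34) and convexity,
$$\mathbb E\,h_0\leqslant\delta_j,\qquad\mathbb E\,S_0\leqslant C\delta_j,\qquad\Lambda^{-1}\mathbb E\,S_1\leqslant C\delta_{j+1}.$$

Write $\mathrm I$ for mutual information. By data processing and the chain rule,
$$\mathbb E\,\mathrm H(f_1)-H_{j+1}=\mathrm I(Y_{j+1};Z_j)\leqslant\mathrm I(X;Z_j)\leqslant\mathrm I(X;Y_j)+\mathrm I(X;Z_j\mid Y_j).$$
Here $\mathrm I(X;Y_j)=\mathbb E\,\mathrm H(f_0)-H_j$. Comparing the conditional law of $Z_j$ with $\mu$ conditioned on $B(Y_j,10R_j)\subset B(X,20R_j)$ gives $\mathrm I(X;Z_j\mid Y_j)\leqslant\delta_j$. Therefore
$$\mathbb E\,h_1\leqslant H_{j+1}-H_j+2\delta_j.$$

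At the last scale, $X\in B(Y_L,10R_L)$, so $\mathrm I(X;Y_L)\geqslant\mathbb E\,v(X,20R_L)+\log\mu(A)$. With (34), this gives $H_L\leqslant\log\frac1{\mu(A)}+\delta_L$.

Take expectations in Proposition 6 and sum over $j$. We obtain
$$\begin{aligned}\theta\,\mathbb E\,\overline U(Y_L)\leqslant{}&\theta\,\mathbb E\,\overline U(Y_0)-H_0+(1+C\kappa)\log\frac1{\mu(A)}\\&+\big((\beta-1)_++C\kappa\big)\log\frac\Lambda r+C_\kappa\sum_{j=0}^L\delta_j.\end{aligned}\tag{36}$$

*Step 3. The two ends.* For $q=q_{X,R_L}$ and $t\leqslant t_0$, convexity gives
$$\int U_t\,q\geqslant\mathrm H(P_tq)\geqslant\mathrm H(q)-t\,\mathrm J(q)\geqslant v(X,r)-1.$$
Hence
$$\mathbb E\,\overline U(Y_L)\geqslant\mathbb E\,v(X,r)-1.\tag{37}$$

Let $f$ be the density of $Y_0$, and put $G(t)=\int U_tf$, so that $-G'(t)=\iint f(x)|\nabla_y\log p_t|^2p_t$. Some ball $B(\bar x,2)$ has measure greater than $\frac12$. By Lemma 5, $\int\rho(\bar x,\cdot)^2\leqslant C$, and $A\subset B(\bar x,CQ)$ because $v(\cdot,1)\leqslant Q$ on $A$. By (9), $U_t(x)\leqslant\frac1{2t}\int\rho(x,\cdot)^2$. It follows that $G(Q^2)\leqslant C$.

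Let $\tau=R_0^2/(120Q^2)$, so that $\mathrm H(f)-\mathrm H(P_\tau f)\leqslant1$. On $[\tau,Q^2]$, apply (15) with $j=d$, $t'=(1-\kappa)t$ and $\lambda=1-\kappa$. Since
$$\int_0^\infty\big(\mathrm H(P_{(1-\kappa)t}f)-\mathrm H(P_tf)\big)\frac{dt}t\leqslant H_0\log\frac1{1-\kappa},$$
we get $G(\tau)\leqslant(1+C\kappa)H_0+C'(1+\log Q)$.

Below $\tau$, apply (15) with $t'=\kappa t$ and $\lambda=\kappa$. The total loss of entropy in this range is at most $1$, so
$$G(t)\leqslant G(\tau)+(1+C\kappa)\frac d2\log\frac\tau t+C_\kappa,\qquad t\leqslant\tau.$$
For $\kappa$ so small that $\theta(1+C\kappa)\leqslant1$, we conclude that
$$\theta\,\mathbb E\,\overline U(Y_0)\leqslant H_0+(d\theta+C\kappa)\log\frac1r+C'(1+\log Q).\tag{38}$$

Insert (35), (37) and (38) in (36). The proposition follows by taking $\kappa$ small, then $\Lambda$ large, and absorbing $C'\log Q$ into $\frac\varepsilon2Q$ and a constant. $\square$

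*Proof of (6).* Take $\varepsilon<\theta/2$ and $a\geqslant1$. For $i\geqslant0$, put $r_i=r\Lambda^{-3i}$ and
$$A_i=\big\{v(\cdot,r_i)\geqslant2^ia,\ \ v(\cdot,r_{i+1})\leqslant2^{i+1}a\big\}.$$
For each fixed $x$, smoothness gives $v(x,r_i)=O(i)$. So the sets $A_i$ cover $\{v(\cdot,r)\geqslant a\}$.

Proposition 7, with $r_i$ and $Q=2^{i+1}a$, gives
$$\mu(A_i)\leqslant C\,r_i^{-\zeta(\theta)-\varepsilon}e^{-\theta'2^ia},\qquad\theta'=\frac{\theta-2\varepsilon}{1+\varepsilon}.$$
Summing over $i$, we find that $\mu(v(\cdot,r)\geqslant a)\leqslant Cr^{-\zeta(\theta)-\varepsilon}e^{-\theta'a}$. Thus $\int e^{\theta''v(\cdot,r)}\leqslant Cr^{-\zeta(\theta)-\varepsilon}$ for every $\theta''<\theta'$. Since $\theta$ and $\varepsilon$ are arbitrary and $\zeta$ is continuous, (6) follows. Together with Section 3, this proves Theorem 2. $\square$

## §6. Application to the matching problem

We return to the normalization $CD(1,\infty)$. As in [3, 17], the empirical measure is regularized by the heat flow. The estimate is made point by point, so that no uniform bound on the heat kernel is needed.

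**Proposition 8.** *Assume $CD(1,\infty)$. For $p\geqslant1$ and $0<\theta\leqslant\min(1,p/2)$,*
$$\Big[\mathbb E\big(\mathrm W_p^p(\mu_n,\mu)\big)\Big]^{1/p}\leqslant C(d,p)\,n^{-\theta/p}\int_0^1\Big(\int\mu\big(B(y,r)\big)^{-\theta}d\mu(y)\Big)^{1/p}dr.$$

*Proof.* Fix $s>0$ and $y\in M$. Put
$$a_i=p_s(X_i,y),\qquad b_i=\sqrt s\,\nabla_y\log p_s(X_i,y),\qquad w=n\,\mu\big(B(y,\sqrt s)\big).$$
Then $\mathbb E(a_i)=1$ and $\mathbb E(a_ib_i)=0$. By (13), $\mathbb E(a_i|b_i|^q)\leqslant C(d,q)$. By (10) and the Cauchy–Schwarz inequality, for $q>1$,
$$\mathbb E(a_i^q)+\mathbb E\big(a_i^q|b_i|^q\big)\leqslant C(d,q)\,(w/n)^{1-q}.\tag{39}$$

Let $f=\frac1n\sum_ia_i=P_s\mu_n(y)$. By convexity,
$$T:=s^{p/2}\frac{|\nabla f|^p}{f^{p-1}}=\frac{\big|\frac1n\sum_ia_ib_i\big|^p}{f^{p-1}}\leqslant\frac1n\sum_ia_i|b_i|^p.\tag{40}$$
We claim that $\mathbb E(T)\leqslant Cw^{-\theta}$. For $w\leqslant1$, this is immediate from (40). Suppose that $w>1$, so that $n\geqslant2$.

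By (39), and Rosenthal's inequality for $p\geqslant2$ or Jensen's inequality for $p\leqslant2$,
$$\mathbb E\big(T\,\mathbb 1_{\{f\geqslant1/4\}}\big)\leqslant C\,\mathbb E\Big(\Big|\frac1n\sum_ia_ib_i\Big|^p\Big)\leqslant Cw^{-p/2}.$$
On the complementary event, (40), independence and Chebyshev's inequality give
$$\mathbb E\big(T\,\mathbb 1_{\{f<1/4\}}\big)\leqslant\mathbb E\big(a_1|b_1|^p\big)\,\mathbb P\Big(\frac1n\sum_{i\geqslant2}a_i<\frac14\Big)\leqslant\frac Cw.$$
This proves the claim. Integrate it in $y$, apply (11), (12) and Minkowski's inequality, and substitute $s=r^2$. $\square$

*Proof of Theorem 1 (i).* Let $0<\theta<\theta(p,d)$. Then $\zeta(\theta)<p$, and in particular $\theta<p/d\leqslant p/2$. Choose $\varepsilon'>0$ with $\zeta(\theta)+\varepsilon'<p$. By Theorem 2, the integral in Proposition 8 is at most
$$C\int_0^1r^{-(\zeta(\theta)+\varepsilon')/p}\,dr<\infty.$$
Hence $\mathbb E(\mathrm W_p^p(\mu_n,\mu))\leqslant C(d,p,\theta)\,n^{-\theta}$, and $\theta$ may be taken arbitrarily close to $\theta(p,d)$. $\square$
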